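# On the Minimax Sample Complexity of Abstractions: Reward Shaping with a Horizon Measured in Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to exploit an abstraction in Reinforcement Learning (RL) is to solve it and use its value function for Potential-Based Reward Shaping (PBRS). We determine, in the minimax sense, how many samples are needed with any given abstraction that constrains an arbitrarily large task through convex sets of transition probabilities. Stop an episode once the policy has spent $\log_2N$ bits of randomness, pay the optimistic abstract value, and let $B(N)$ be the worst-case bias of this truncation. Up to any fixed additive tolerance, $O(N\log|\Pi|)$ episodes suffice to come within $B(N)$ of the best policy in a class $\Pi$. Up to a factor $\log N$, as many are needed to do better, even with a simulator and a realizable model class. The constants do not depend on the horizon or on the numbers of states and actions. The function $B$ is given by a Bellman equation on the abstraction and can be approximated in polynomial time, so an abstraction can be assessed before any data is collected.

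## 1 Introduction

A designer who cannot model an RL task can often model a simplified version of it. The value function of this abstraction can then guide learning through PBRS [17, 6]. Canonaco et al. [4] obtain large savings in Atari games from abstractions that neglect the enemies. They also find that the savings vary widely between games, and they attribute this partly to the quality of the abstraction. No known measure of quality determines the sample complexity that comes with a given abstraction. Nor is it known whether another use of the abstraction could do much better than shaping.

The same paper studies a second issue. A truncated episode pays the potential of its last state in place of the remaining rewards, which biases the objective [10]. Canonaco et al. give conditions under which this bias preserves the ordering of policies.

We show that the second issue settles the first. When the horizon is measured in *bits of policy randomness* instead of steps, the truncation bias is the minimax learning curve of the abstraction. Our contributions are:

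- A characterization of the minimax sample complexity of every abstraction, tight up to one logarithmic factor at any fixed tolerance (Theorem 1). A refinement covers tasks whose optimal value is known to be high (Theorem 3).
- A learner that attains it. During training it uses the abstraction only as a potential on truncated episodes. It then corrects the learned policy without further samples (Theorem 2).
- A polynomial-time algorithm that approximates the sample complexity from the abstraction alone (Theorem 4).
- A closed form for deterministic abstractions that neglect enemies (Proposition 3).

## 2 Background

### 2.1 The Episodic Problem

We consider finite Markov Decision Processes (MDPs) of horizon $H$, with states arranged in layers $\mathcal S_1,\dots,\mathcal S_{H+1}$ and a random initial state in $\mathcal S_1$. Returns lie in $[0,1]$, and any discount factor is absorbed into the rewards. Policies may be randomized and may depend on the history $h_t=(s_1,a_1,\dots,s_t)$. We write $J_M(\pi)$ for the expected return of $\pi$ in $M$, and $V^*_M=\max_\pi J_M(\pi)$.

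The *mass* that a policy gives to a history is the product of its action probabilities:

$$\pi(h_t)=\prod_{i<t}\pi(a_i\mid h_i),\qquad \pi(h_ta)=\pi(h_t)\,\pi(a\mid h_t).$$

The probability of observing $h$ is $\pi(h)P_M(h)$, where $P_M(h)$ collects the initial and transition probabilities. Drawing a policy from a distribution $q$ at the start of an episode is equivalent to following the *mixture* policy with masses $\sum_\pi q(\pi)\pi(h)$.

### 2.2 Potential-Based Reward Shaping

Given a potential $\phi$, PBRS replaces the reward $r_i$ by $r_i'=r_i+\phi(s_{i+1})-\phi(s_i)$. The shaped rewards telescope:

$$\sum_{i<t}r'_i=\sum_{i<t}r_i+\phi(s_t)-\phi(s_1).\tag{1}$$

Up to a term that the policy cannot affect, an episode stopped at time $t$ earns its rewards so far plus $\phi(s_t)$. We use the variant in which the final potential also depends on the chosen action [27].

## 3 Abstractions and Horizons in Bits

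To say anything about the task, an abstraction must specify how the task may differ from it. We use the standard form of bounded-parameter and robust MDPs [8, 12].

**Definition 1 (Abstraction).** An abstraction consists of:

- finite layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_{H+1}$ and finite action sets $\mathcal A(x)$;
- rewards $r(x,a,x')\ge0$;
- for each $x\in\mathcal X_t$ with $t\le H$ and each $a\in\mathcal A(x)$, a nonempty compact convex set $\mathcal U(x,a)$ of distributions on $\mathcal X_{t+1}$.

The total reward is at most 1 along every path that these sets allow.

An MDP with an aggregation function $\alpha:\mathcal S_t\to\mathcal X_t$ is *compatible* with the abstraction if its actions at $s$ are $\mathcal A(\alpha(s))$, its rewards are $r(\alpha(s),a,\alpha(s'))$, and the law of $\alpha(s')$ given $(s,a)$ belongs to $\mathcal U(\alpha(s),a)$.

A compatible MDP may have any number of states, and states with the same image may behave differently. Singletons $\mathcal U(x,a)$ give exact abstractions, and small balls give approximate ones. Neglected enemies are modeled by allowing a transition to a dead state. Random or uncertain rewards with finitely many values can be encoded in the next abstract state. From now on the abstraction is fixed, $A=\max_x|\mathcal A(x)|$, and $x_t=\alpha(s_t)$.

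The optimistic and pessimistic values vanish on the last layer and satisfy $V^\pm(x)=\max_aQ^\pm(x,a)$, where

$$Q^+(x,a)=\max_{p\in\mathcal U(x,a)}\mathbb E_{x'\sim p}\big[r(x,a,x')+V^+(x')\big],\qquad Q^-(x,a)=\min_{p\in\mathcal U(x,a)}\mathbb E_{x'\sim p}\big[r(x,a,x')+V^-(x')\big].$$

The maximizers and minimizers define compatible MDPs $M^+$ and $M^-$ on the abstract states, with optimal action values $Q^+$ and $Q^-$. Let $\pi^-$ be greedy for $Q^-$. By backward induction, playing $a$ at $s$ and then following $\pi^-$ earns at least $Q^-(\alpha(s),a)$ in every compatible MDP.

We shape with the optimistic values. As in (1), an episode stopped at time $t$ earns

$$Y_t=Y(h_ta_t)=\sum_{i<t}r_i+Q^+(x_t,a_t)\quad(t\le H),\qquad Y_{H+1}=\sum_{i\le H}r_i .$$

By the definition of $Q^+$, the process $(Y_t)$ is a $[0,1]$-valued supermartingale under every policy in every compatible MDP. Stopping earlier can therefore only increase its mean.

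**Definition 2 (Bias at a Horizon in Bits).** Fix $N>1$ and a policy $\sigma$. A pair $ha$ is a *cut* if $\sigma(h)>1/N\ge\sigma(ha)$. Masses never increase, so an episode contains at most one cut. Let $\tau$ be its time, with $\tau=H+1$ if there is none. Define

$$W_N(M,\sigma)=\mathbb E^{M,\sigma}[Y_\tau],\qquad B(N)=\sup_{M\text{ compatible}}\ \sup_\sigma\ \big[W_N(M,\sigma)-V_M^*\big].$$

Thus an episode stops when the surprisal $\sum_i\log_2(1/\sigma(a_i\mid h_i))$ of its actions reaches $\log_2N$. A deterministic policy is never stopped, and the randomness of the environment does not count.

The function $B$ is nonnegative and nonincreasing, and

$$B(N)\le\min\big\{V^+(x_1)-V^-(x_1),\ A^H/N\big\}.\tag{2}$$

The first bound follows from $W_N\le V^+(x_1)$ and $V_M^*\ge V^-(x_1)$. For the second, note that $W_N(M,\sigma)-J_M(\sigma)\le\Pr(\tau\le H)$, and that each cut is at most $A^H/N$ times as likely under $\sigma$ as under the uniform policy.

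## 4 The Benefit of an Abstraction

Compatible MDPs can be arbitrarily large, so the learner needs some means of generalization. We consider a weak and a strong one. In both, the learner knows the abstraction, the state space and $\alpha$, and may output any policy $\hat\pi$.

- **Policy classes.** The learner receives a set $\Pi$ of policies with $\ln|\Pi|\le d$ and runs $n$ episodes in an arbitrary compatible $M$. Its loss is $\max_{\pi\in\Pi}J_M(\pi)-\mathbb EJ_M(\hat\pi)$.
- **Model classes.** The learner receives a set $\mathcal M$ of compatible MDPs with $\ln|\mathcal M|\le d$ that contains $M$. It makes $n$ queries, each either an episode or a simulator call at any state-action pair. Its loss is $V^*_M-\mathbb EJ_M(\hat\pi)$.

Let $L_{\rm pol}(n,d)$ and $L_{\rm mod}(n,d)$ be the minimax losses. Each is the supremum over the state space, $\alpha$ and the class, of the infimum over learners, of the supremum over $M$. Taking one optimal policy for each model shows that $L_{\rm mod}\le L_{\rm pol}$.

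**Theorem 1 (The Learning Curve of an Abstraction).** *For every abstraction, $n\ge1$, $d>0$ and integer $N\ge2$,*

$$L_{\rm pol}(n,d)\le B(N)+\sqrt{\frac{2Nd}{n}}.$$

*If $k=\lfloor d/\ln N\rfloor\ge1$, then also*

$$L_{\rm mod}(n,d)\ge B(N)-2\sqrt{\frac{1+2n/k}{N}}.$$

Theorem 1 (proof in Section 5) says that the best possible loss after $n$ episodes is the bias of PBRS at a horizon of about $\log_2(n/d)$ bits. The abstraction and the horizon enter only through $B$.

To express this as a sample complexity, let $N(\epsilon)$ be the least integer $N\ge2$ with $B(N)\le\epsilon$. Let $n^*(\epsilon,d)$ be the least $n\ge1$ with minimax loss at most $\epsilon$, in either setting.

**Corollary 1 (Sample Complexity).** *Let $0<\delta<\epsilon$ and $N'=N(\epsilon+\delta)-1$. Then*

$$\frac{\delta^2N'd}{32\ln N'}\ \le\ n^*(\epsilon,d)\ \le\ \left\lceil\frac{2N(\epsilon-\delta)\,d}{\delta^2}\right\rceil,$$

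*where the lower bound requires $N'\ge\max\{2,8/\delta^2\}$ and $d\ge\ln N'$.*

*Proof.* The upper bound is immediate. For the lower bound, we have $B(N')>\epsilon+\delta$ and $k\ge d/(2\ln N')$. If $n\le\delta^2N'd/(32\ln N')$, then $(1+2n/k)/N'\le\delta^2/4$, so the loss exceeds $\epsilon$. ∎

In particular, a family of abstractions allows learning with $\mathrm{poly}(H,d,1/\epsilon)$ episodes if and only if $N(\epsilon)\le\mathrm{poly}(H,1/\epsilon)$. For necessity, take $\delta=\epsilon/2$ and $d=\ln N'$. The lower bound applies to every use of the abstraction, including options and model-based planning.

## 5 Bias Analysis

The proof has three steps. The truncated objective can be optimized with about $Nd$ episodes. Any policy can then be corrected so that its true value is at least its truncated value minus $B(N)$. Finally, no learner with substantially fewer samples avoids this loss.

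### 5.1 Learning the Truncated Objective

We run exponential weights over $\Pi$ and let the current mixture decide where episodes stop. Start from the uniform distribution $q_1$ and set $\beta=\sqrt{2d/(Nn)}$. In round $i=1,\dots,n$:

1. Let $\sigma_i$ be the mixture of $q_i$, and run it up to its stopping time $\tau$. Cuts in this round refer to $\sigma_i$.
2. For each $\pi\in\Pi$, compute
$$c_i(\pi)=\sum_{t=1}^{\tau}\frac{\pi(h_t)}{\sigma_i(h_t)}\,e(h_t,\pi).$$
Here $e(h,\pi)=\sum_{a:\,ha\text{ is a cut}}\pi(a\mid h)\,(1-Y(ha))$ before the last layer, and $e(h_{H+1},\pi)=1-Y_{H+1}$.
3. Set $q_{i+1}(\pi)\propto q_i(\pi)\exp(-\beta c_i(\pi))$.

The estimate includes the cuts that were available but not taken. Their payoffs are known from the potential.

**Proposition 1 (Cost of the Truncated Objective).** *In every compatible $M$,*

$$\mathbb E\Big[\frac1n\sum_{i=1}^nW_N(M,\sigma_i)\Big]\ge\max_{\pi\in\Pi}J_M(\pi)-\sqrt{\frac{2Nd}n}.$$

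*Proof.* Condition on the rounds before $i$. Let $W_i(\pi)=\mathbb E^{M,\pi}[Y_\tau]$, where $\tau$ is still defined by the masses of $\sigma_i$. Optional stopping gives $W_i(\pi)\ge J_M(\pi)$, and linearity gives $\sum_\pi q_i(\pi)W_i(\pi)=W_N(M,\sigma_i)$.

The histories $h_t$ with $t\le\tau$ are exactly those with $\sigma_i(h_t)>1/N$. Hence

$$\mathbb E\,c_i(\pi)=\sum_{h:\,\sigma_i(h)>1/N}P_M(h)\,\pi(h)\,e(h,\pi)=1-W_i(\pi).$$

For $t<\tau$, the pair $h_ta_t$ is not a cut, so $\pi(h_t)e(h_t,\pi)\le\pi(h_t)-\pi(h_{t+1})$. For $t=\tau$, the same product is at most $\pi(h_\tau)$. These bounds sum to 1. Therefore $0\le c_i(\pi)\le N$, and $\mathbb E\,c_i(\pi)^2\le N$.

For nonnegative losses, exponential weights satisfies the standard inequality [5]

$$\sum_i\langle q_i,c_i\rangle\le\sum_ic_i(\pi)+\frac{\ln|\Pi|}\beta+\frac\beta2\sum_i\langle q_i,c_i^2\rangle\qquad\text{for all }\pi\in\Pi .$$

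Take expectations, divide by $n$, and substitute the value of $\beta$. ∎

### 5.2 Correcting the Learned Policy

A policy with a high truncated value may have a low true value. The definition of $B$ guarantees that *some* policy earns at least $W_N(M,\sigma)-B(N)$, but that policy could depend on all of the unknown $M$. We show that one can be obtained from $\sigma$ and the abstraction alone.

Consider a game on the abstraction. An opponent splits a mass $m$ among the actions. We observe this split and then split a weight $w$. For $m\in(1/N,1]$ and $w\ge0$, let $G(x,m,w)=0$ on the last layer, and otherwise

$$G(x,m,w)=\sup_{\substack{m_a\ge0\\ \sum_am_a=m}}\ \min_{\substack{w_a\ge0\\ \sum_aw_a=w}}\ \sum_aG(x,a,m_a,w_a),\tag{3}$$

where

$$G(x,a,m,w)=\begin{cases}mQ^+(x,a)-wQ^-(x,a),&m\le1/N,\\[4pt] \displaystyle\max_{p\in\mathcal U(x,a)}\mathbb E_{x'\sim p}\big[(m-w)\,r(x,a,x')+G(x',m,w)\big],&m>1/N.\end{cases}\tag{4}$$

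While the mass exceeds $1/N$, both players face the same transitions. Afterwards the opponent is paid optimistically and we are paid pessimistically.

For $\lambda>0$, the *corrected policy* $\sigma^\lambda$ carries a weight $w$, initially $\lambda$. At a history $h$, it sets $m_a=\sigma(ha)$ and takes a minimizing split $(w_a)$ in (3). It plays $a$ with probability $w_a/w$ and replaces $w$ by $w_a$. If $m_a\le1/N$, it follows $\pi^-$ from the next step on.

**Theorem 2 (Bellman Equation and Sample-Free Correction).** *For every $\lambda>0$,*

$$G(x_1,1,\lambda)=\sup_{M,\sigma}\big[W_N(M,\sigma)-\lambda V_M^*\big].$$

*Moreover, for every compatible $M$ and every $\sigma$,*

$$W_N(M,\sigma)-\lambda J_M(\sigma^\lambda)\le G(x_1,1,\lambda).$$

*In particular, $B(N)=G(x_1,1,1)$ and $J_M(\sigma^1)\ge W_N(M,\sigma)-B(N)$.*

*Proof.* Let $\Gamma(x,m)$ be the set of pairs $(W,V)$ obtained as follows. Start a compatible MDP from a distribution on states aggregated to $x$, and take a policy whose masses start at $m$ instead of 1. Then $W$ is its truncated value and $V$ is the optimal value. Define $\Gamma(x,a,m)$ likewise for a single state at which $a$ is played and the resulting mass is $m$. In this case $V$ is the optimal action value.

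All these sets are convex. Indeed, two constructions can be placed on disjoint copies of their state spaces and mixed, and $\mathcal U(x,a)$ is convex.

We show by backward induction that $G(x,m,w)$ and $G(x,a,m,w)$ are the suprema of $mW-wV$ over $\Gamma(x,m)$ and $\Gamma(x,a,m)$. The last layer is trivial.

If $m\le1/N$, every point of $\Gamma(x,a,m)$ has $W=Q^+(x,a)$. The least $V$ is $Q^-(x,a)$, attained by $M^-$. This gives the first case of (4).

If $m>1/N$, the points of $\Gamma(x,a,m)$ are exactly

$$\mathbb E_{x'\sim p}\big[\big(r(x,a,x')+W_{x'},\ r(x,a,x')+V_{x'}\big)\big],$$

with $p\in\mathcal U(x,a)$ and $(W_{x'},V_{x'})\in\Gamma(x',m)$. The induction hypothesis gives the second case of (4).

For $\Gamma(x,m)$, it suffices by linearity to consider a single initial state. Every split $(m_a)$ and every choice of points $(W_a,V_a)\in\Gamma(x,a,m_a)$ can be realized together, by attaching disjoint MDPs to the actions. Conversely, every single-state construction yields such a split and such points. Since $V=\max_aV_a$,

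$$mW-wV=\min_{(w_a)}\sum_a(m_aW_a-w_aV_a).$$

Fix $(m_a)$. The sum is affine in $(w_a)$, which ranges over a compact simplex. It is also affine in the points, which range over a convex set. By the minimax theorem [23], the supremum over the points and the minimum over $(w_a)$ can be exchanged. The supremum then separates over the actions, which gives (3). The minimum is attained because each term is Lipschitz in $w_a$. This proves the first claim.

For the second claim, fix $M$ and $\sigma$. Let $h$ be a history with abstract state $x$ and $m=\sigma(h)>1/N$. Write $W(h)$ for the expected truncated reward-to-go of $\sigma$. Write $J(h,w)$ for the expected reward-to-go of the corrected policy with weight $w$, with arbitrary play if $w=0$. We show by backward induction that

$$mW(h)-wJ(h,w)\le G(x,m,w).$$

Conditioning on the action, the left side equals $\sum_a[m_aW(ha)-w_aJ(ha,w_a)]$.

- If $m_a\le1/N$, then $W(ha)=Q^+(x,a)$ and $J(ha,w_a)\ge Q^-(x,a)$.
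- If $m_a>1/N$, both terms average over the same transition, whose abstract law lies in $\mathcal U(x,a)$. The induction hypothesis applies at every successor.

In both cases the term of $a$ is at most $G(x,a,m_a,w_a)$. By the choice of $(w_a)$, the sum is at most $G(x,m,w)$. Averaging over the initial state completes the proof. ∎

The upper bound of Theorem 1 now follows. Run the algorithm of Section 5.1, draw $i$ uniformly from $\{1,\dots,n\}$, and output $\sigma_i^1$. Then combine Proposition 1 with Theorem 2.

### 5.3 The Bias Cannot Be Avoided

Every biased truncation can be turned into a hard learning problem. We make the potential come true at the cuts of one secret policy drawn from $\sigma$.

**Proposition 2 (From Bias to Hardness).** *Let $M$ be compatible, $\sigma$ a policy, and $N\ge2$ an integer with $k=\lfloor d/\ln N\rfloor\ge1$. Put $\xi=\sqrt{(1+2n/k)/N}$. There is a class $\mathcal M$ of compatible MDPs, with $\ln|\mathcal M|\le d$, such that:*

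1. *every member has optimal value at least $W_N(M,\sigma)-\xi$;*
2. *every learner making $n$ queries has expected value at most $V_M^*+\xi$ on some member.*

By Proposition 2 (proof in Appendix A.1), $L_{\rm mod}(n,d)\ge W_N(M,\sigma)-V_M^*-2\xi$. Taking the supremum over $M$ and $\sigma$ completes the proof of Theorem 1.

### 5.4 Tasks with a High Optimal Value

A designer may know that the task is almost as rewarding as the abstraction predicts, which excludes some of the worst cases behind $B$. The characterization extends to this situation. For $v<V^+(x_1)$, define

$$g_N(v)=\inf\big\{V_M^*:\ M\text{ is compatible and }W_N(M,\sigma)\ge v\text{ for some }\sigma\big\}.$$

**Theorem 3 (Attainable Value).** *For every $v\le V^+(x_1)$, there is a learner using $n$ episodes such that*

$$\max_{\pi\in\Pi}J_M(\pi)\ge v\quad\Longrightarrow\quad\mathbb EJ_M(\hat\pi)\ge g_N\big(v-\sqrt{2Nd/n}\big).$$

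*Conversely, let $v<V^+(x_1)$ and $\zeta>0$, and let $N$ and $\xi$ be as in Proposition 2. There is a model class with $\ln|\mathcal M|\le d$ whose members all have optimal value at least $v-\xi$, and on which no learner can guarantee more than $g_N(v)+\xi+\zeta$.*

*Proof.* Put $u=v-\sqrt{2Nd/n}$. The convex set $\Gamma(x_1,1)$ contains $(V^+(x_1),V^+(x_1))$, and $V^+(x_1)>u$. By Lagrange duality under Slater's condition, there is $\kappa\ge0$ with

$$V\ge g_N(u)+\kappa(W-u)\qquad\text{for all }(W,V)\in\Gamma(x_1,1).$$

If $\kappa=0$, applying this to $M^-$ gives $V^-(x_1)\ge g_N(u)$, so $\pi^-$ suffices.

Otherwise take $\lambda=1/\kappa$. Theorem 2 gives $G(x_1,1,\lambda)\le u-\lambda g_N(u)$, and hence

$$J_M(\sigma^\lambda)\ge g_N(u)+\kappa\,\big(W_N(M,\sigma)-u\big).$$

Output $\sigma_i^\lambda$ for a uniform $i$, and apply Proposition 1.

For the converse, apply Proposition 2 to a pair $(M,\sigma)$ within $\zeta$ of the infimum that defines $g_N(v)$. ∎

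## 6 Evaluating Abstractions

### 6.1 General Abstractions

The definition of $B$ ranges over MDPs of unbounded size, and the relevant $N$ may be exponential in $H$. Neither fact prevents its computation.

**Theorem 4 (Polynomial-Time Evaluation).** *Suppose the rewards are rational and each $\mathcal U(x,a)$ is given by rational linear inequalities. Given an integer $N>2$ and $\delta\in(0,1]$, one can compute a number $\tilde B$ with*

$$B(N)-\delta\le\tilde B\le B(N/2)$$

*in time polynomial in the size of the abstraction, $1/\delta$ and $\log N$. The computation also yields a correction that solves one polynomial-size linear program per step and earns at least $W_N(M,\sigma)-\tilde B-\delta$, for every compatible $M$ and every $\sigma$.*

To assess an abstraction, apply Theorem 4 (proof in Appendix A.2) to $N=4,8,16,\dots$ until $\tilde B\le\epsilon$. The resulting $N$ satisfies $N(\epsilon+\delta)\le N\le4N(\epsilon)$. By (2), polynomially many trials suffice.

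### 6.2 Abstractions That Neglect Enemies

The Atari abstractions of [4] are deterministic goal-oriented models without enemies. Consider such a model, and suppose that an enemy may kill the agent at any step. That is, $\mathcal U(x,a)$ contains all distributions supported on the nominal successor and a dead state. The goal and the dead state are absorbing and have a single action. The only reward is paid on entering the goal.

A *plan* is an action sequence that nominally enters the goal at its last step. Let $R_1\ge R_2\ge\cdots$ be the returns of the plans, padded with zeros.

**Proposition 3 (Counting Plans).** *For every integer $N\ge2$, we have $B(N)\le(R_1+\dots+R_N)/N$. Equality holds if there are at least $N$ plans.*

*Proof.* For any $M$ and $\sigma$,

$$W_N(M,\sigma)-V^*_M\le W_N(M,\sigma)-J_M(\sigma)\le\mathbb E\big[Y_\tau\mathbb I\{\tau\le H\}\big].$$

Cuts cannot occur in absorbing states. So at a cut, $Y_\tau$ is either zero or the return of a plan that extends the actions taken. Assign each cut of the second kind to such a plan.

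The cuts assigned to one plan are disjoint events under the policy that executes that plan, so their weights $P_M(h)$ sum to at most 1. Each has mass at most $1/N$ under $\sigma$. Thus every plan receives probability at most $1/N$, which gives the inequality.

For equality, let $M$ follow the nominal model, except that it kills the agent whenever it would enter the goal. Then $V_M^*=0$. Let $\sigma$ be the uniform mixture of the $N$ best plans. No plan is a prefix of another, so each is cut no later than its last action. At that cut, $Y_\tau$ is at least the return of the plan. ∎

**The potential alone does not determine the benefit.** Take two corridors of length $H$ with two actions and a final reward of 1. In the first, one action advances and the other is fatal. In the second, both advance. They have the same abstract states and the same $V^+$ and $V^-$. Both have worst-case bias 1 when stopped at any fixed step $t\le H$. Yet $B(N)\le1/N$ in the first, while $B(N)=1$ for all $N\le2^H$ in the second.

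**A high truncated value does not suffice without correction.** Add to the second corridor a safe first action worth $1-\epsilon$. Then $B(N)\le\epsilon$ by (2). For $N\le2^H$, the uniform policy on the corridor can have truncated value 1 and true value 0, even if it switches to $\pi^-$ at its cut.

**A road crossing.** In a simplified *Freeway*, the agent crosses $D$ cells and may advance or wait. A crossing with $i$ waits earns $\gamma^i$. Fix $j\ge1$ and $\epsilon$ with $\gamma^{j+1}<\epsilon<\gamma^j$, and let $H\ge D+j$. There are $\binom{D+j}{j}$ plans with at most $j$ waits, so Proposition 3 gives $N(\epsilon)=\Theta(D^j)$. For $d$ at least a suitable constant times $\log D$, the sample complexity lies between $\Omega(D^jd/\log D)$ and $O(D^jd)$.

## 7 Related Works

Ng et al. [17] established the invariance of optimal policies under PBRS, and Grześ [10] analyzed the bias of truncated episodes. Cipollone et al. [6] derive potentials from abstractions and avoid the bias by learning off-policy. Canonaco et al. [4] accept the bias and study when it preserves policy orderings. These works measure the horizon in steps and do not relate the bias to minimax sample complexity.

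Gupta et al. [11], Golowich and Moitra [9], and Reboul and Halconruy [20] prove tabular regret bounds that improve with prior value estimates. Their bounds count the states or state-action pairs that the estimates fail to rule out. Sun et al. [25] and Cheng et al. [28] use a heuristic to shorten the planning horizon, and Laidlaw et al. [16] relate shaping to an effective horizon of a given task. In contrast, Theorem 1 gives upper and lower bounds for each abstraction, without restricting the size of the task.

For approximate abstractions, Abel et al. [1] bound the loss of the abstract policy, and Starre et al. [24] give learning guarantees from abstract observations. Both retain an error term set by the accuracy of the abstraction, like the first term of (2). Importance sampling [14] needs no abstraction and uses $O(A^Hd/\epsilon^2)$ episodes, which the second term recovers up to a factor $1/\epsilon$. The function $B$ describes the curve between these two regimes.

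Jia et al. [13] and a recent follow-up [29] fix the policy class and take the worst case over all MDPs. We fix the abstraction and take the worst case over classes. Foster et al. [7] characterize learnability for general convex model classes through the Decision-Estimation Coefficient. That coefficient is an optimization over the concrete models, whereas (3) involves only the abstraction and two scalars. Petrik et al. [19] and Rigter et al. [21] study robust regret in uncertain MDPs. Our correction is close in spirit, but its guarantee concerns a truncated objective and matches a sampling lower bound.

Several ingredients have earlier sources. Stopping a search by path probability appears in [26, 18]. Section 5.1 adapts EXP4 [2], and replacing rarely sampled outcomes by known bounds follows Bottou et al. [3]. Hiding a reward along one of many paths, and repeating the construction over independent contexts, are standard lower-bound devices (see [13, 22]). Proposition 3 resembles the node-counting analyses of heuristic search [15].

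## 8 Conclusions and Future Work

The minimax learning curve of an abstraction is the bias of PBRS at a horizon of about $\log_2(n/d)$ bits. Shaping followed by a sample-free correction attains this curve, and the curve can be approximated from the abstraction in polynomial time.

The result has limits. The bounds differ by a polynomial in the tolerance, so they do not identify exact rates as $\epsilon\to0$. They are worst-case over compatible tasks, and a task with few states or additional structure can be easier. The learner also enumerates $\Pi$. Natural next steps are an implementation based on policy gradients, and an extension to abstractions whose actions or time scale differ from those of the task.

## Appendix A: Proofs

### A.1 Proof of Proposition 2

If $\xi\ge1$, take $\mathcal M=\{M\}$. Otherwise let $K=\lceil N\xi\rceil\le N$. Then

$$\frac{K-1}N\le\xi,\qquad\frac{1+2n/k}K\le\xi,\qquad\ln K^k\le d.\tag{5}$$

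**Construction.** Let $\omega=(\pi_1,\dots,\pi_K)$ be a random tuple of deterministic policies, with all actions $\pi_i(h)\sim\sigma(\cdot\mid h)$ drawn independently. Each $\pi_i$ chooses all the actions of a given pair $ha$ with probability $\sigma(ha)$. Say that $\pi_i$ *owns* a cut if it is the only policy in $\omega$ that chooses all the actions of that cut.

For each $\theta\in\{1,\dots,K\}^k$ we define an MDP $M_\theta$. Its states are a copy of $M^+$ together with the triples $(j,\omega,h)$, where $j\in\{1,\dots,k\}$ is a context and $h$ is a history of $M$. A triple is aggregated as the last state of $h$. The initial state has independent components: a uniform $j$, a fresh $\omega$, and an initial state of $M$.

Suppose action $a$ is played at $(j,\omega,h)$, whose abstract state is $x$.

- If $ha$ is a cut owned by $\pi_{\theta_j}$, the process enters the copy of $M^+$, using the transition of $M^+$ at $(x,a)$.
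- Otherwise it moves to $(j,\omega,has')$, with $s'$ drawn as in $M$.

All the $M_\theta$ are compatible and share their state space and aggregation function.

**Optimal value.** Play $\pi_{\theta_j}$, which can be read from the state, and act optimally inside $M^+$. Averaged over $\omega$, the trajectory up to $\tau$ has the law of $\sigma$ in $M$. It is independent of the other $K-1$ policies. So a cut that is reached is owned by $\pi_{\theta_j}$ with conditional probability at least $1-(K-1)/N$, and the expected return is then $Y_\tau$. Without a cut, the return is $Y_{H+1}$. Returns are nonnegative, so

$$V^*_{M_\theta}\ge W_N(M,\sigma)-(K-1)/N.$$

By (5), this proves the first claim.

**Value of a learner.** Draw $\theta$ uniformly. A query *tests* $(j,i)$ if it plays $a$ at some $(j,\omega,h)$ where $ha$ is a cut owned by $\pi_i$. Each query tests at most one pair. Let $n_j$ count the queries that test a pair $(j,\cdot)$, so that $\sum_jn_j\le n$. Let $p_j$ be the probability that some query tests $(j,\theta_j)$.

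Fix $j$. Define a *null run* by replacing $\theta_j$ with an index that owns nothing, keeping the other coordinates and all other randomness unchanged. The null run is independent of $\theta_j$. It coincides with the real run until the first test of $(j,\theta_j)$.

Condition on the null run, and suppose it tests $t\le K$ distinct pairs $(j,\cdot)$. The pair $(j,\theta_j)$ is among them with probability $t/K$. The real run also makes the first test of the $l$-th such pair unless $(j,\theta_j)$ is one of the previous $l-1$. So the conditional mean of $n_j$ is at least

$$\sum_{l=1}^t\Big(1-\frac{l-1}K\Big)\ge\frac t2 .$$

It follows that $p_j\le2\,\mathbb En_j/K$, and hence $\sum_jp_j\le2n/K$.

Now extend both runs by one episode of the output policy in context $j$. In the null run, this is an episode of $M$ with independent side randomness $\omega$, so its expected return is at most $V^*_M$. The extended runs coincide unless a query tests $(j,\theta_j)$ or the final null episode does. The latter has probability at most $1/K$. Averaging over $j$ gives

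$$\mathbb EJ_{M_\theta}(\hat\pi)\le V_M^*+\frac1k\sum_j\Big(p_j+\frac1K\Big)\le V^*_M+\frac{1+2n/k}K .$$

Some $\theta$ does no better than the average, and (5) proves the second claim. ∎

### A.2 Proof of Theorem 4

**Grids.** Let $\eta=1/\lceil4H/\delta\rceil$. For an abstract state $x$ with $j$ steps left, let $Z(x)$ be the set of multiples of $\eta$ in $[V^-(x),V^+(x)+j\eta]$. For $\mu\in[0,1]$, let $[\mu]$ be $\mu$ rounded down to a power of $1-\eta$, with $[0]=0$. A *rounded distribution* is a vector $(\nu_a)$ of nonnegative multiples of $\eta/A$ whose sum lies in $[1-\eta,1]$.

**Table.** We compute $F(x,\mu,z)$ for $z\in Z(x)$ and for powers $\mu\in(1/N,1]$ of $1-\eta$, starting from $F=0$ on the last layer.

If $\mu\le1/N$, let $C(x,a,\mu)$ consist of the single point $(Q^+(x,a),Q^-(x,a))$. Otherwise let it consist of the points

$$\sum_{x',z'}y(x',z')\,\big(r(x,a,x')+F(x',\mu,z'),\ r(x,a,x')+z'\big),$$

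where $y$ ranges over distributions on pairs $(x',z')$ with $z'\in Z(x')$ whose first marginal lies in $\mathcal U(x,a)$.

Let $f(x,a,\mu,z)$ be the largest $W$ among the points $(W,V)\in C(x,a,\mu)$ with $V\le z$, rounded down to a multiple of $\eta$. If there is no such point, let it be 0. Set

$$F(x,\mu,z)=\max_\nu\sum_a\nu_a\,f(x,a,[\mu\nu_a],z),\qquad\tilde B=\max_{z\in Z(x_1)}\big[F(x_1,1,z)-z\big],$$

where $\nu$ ranges over rounded distributions.

Each $f$ is computed by a linear program. The maximum over $\nu$ is a knapsack problem of capacity $A/\eta$, solved by dynamic programming over the actions. There are $O(\eta^{-1}\log N)$ masses, and rounding keeps all numbers of polynomial length. The total time is therefore polynomial.

**The bound $\tilde B\le B(N/2)$.** By induction, each entry $F(x,\mu,z)$ has a witness consisting of a compatible MDP with optimal value at most $z$, a policy, and a stopping time $T$ with $\mathbb EY_T\ge F(x,\mu,z)$.

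The policy plays $a$ with probability $\nu_a/\sum_b\nu_b\ge\nu_a$ for a maximizing $\nu$. It updates a counter by $\mu\leftarrow[\mu\nu_a]$. The time $T$ is the first at which the counter is at most $1/N$, or $H+1$ if there is none.

If an action brings the counter to at most $1/N$, or its linear program is infeasible, it leads into $M^-$. There the policy is deterministic and the counter is frozen. Such an action has value $Q^-(x,a)\le z$. Every other action branches into disjoint copies of the next witnesses according to an optimal $y$, so its value is also at most $z$. Each action contributes at least $f$ to the conditional mean of $Y_T$, as required.

At each step, the ratio of the true mass to the counter grows by a factor of at most $(1-\eta)^{-2}$. Since $(1-\eta)^{-2H}\le2$, the true mass is at most $2/N$ at time $T$ whenever $T\le H$. Hence the stopping time of Definition 2 for $N/2$ is at most $T$. Optional stopping gives $W_{N/2}\ge F(x_1,1,z)$ for the witness, and so $\tilde B\le B(N/2)$.

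**The correction.** The corrected policy carries three numbers $(\mu,\kappa,w)$, all initially 1. At a history $h$, it rounds the entries of $\sigma(\cdot\mid h)$ down to obtain a rounded distribution $\nu$. It sets $\mu_a=[\mu\nu_a]$ and $\kappa_a=\kappa\nu_a$. It then splits $w$ so as to minimize

$$\sum_a\ \max_{(W,V)\in C(x,a,\mu_a)}(\kappa_aW-w_aV).\tag{6}$$

This is a bilinear game over polytopes, hence a linear program. The policy plays $a$ with probability $w_a/w$ and continues with $(\mu_a,\kappa_a,w_a)$. If $\mu_a\le1/N$, it follows $\pi^-$ from the next step on. Note that $\mu\le\sigma(h)$ throughout.

We use the reward-to-go notation from the proof of Theorem 2. With $j$ steps left and $\mu>1/N$, we claim that

$$\kappa W(h)-wJ(h)\le\max_{z\in Z(x)}\big[\kappa F(x,\mu,z)-wz\big]+j\eta(2\kappa+w).\tag{7}$$

This is trivial for $j=0$. For $j\ge1$, rounding gives $W(h)\le\sum_a\nu_aW(ha)+\eta$.

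Each term $\kappa_aW(ha)-w_aJ(ha)$ is at most the corresponding term of (6) plus $(j-1)\eta(2\kappa_a+w_a)$. If $\mu_a\le1/N$, this follows from $W(ha)\le Q^+(x,a)$ and $J(ha)\ge Q^-(x,a)$. Otherwise $ha$ is not a cut, and it follows from the induction hypothesis.

By the minimax theorem, the minimum of (6) equals $\kappa\sum_a\nu_aW_a-w\max_aV_a$ for some points $(W_a,V_a)\in C(x,a,\mu_a)$. These satisfy

$$Q^-(x,a)\le V_a\le Q^+(x,a)+(j-1)\eta.$$

Rounding $\max_aV_a$ up to a multiple of $\eta$ therefore gives some $z\in Z(x)$. For this $z$ we have $W_a\le f(x,a,\mu_a,z)+\eta$ for every $a$. So the minimum of (6) is at most $\kappa F(x,\mu,z)-wz+\eta(\kappa+w)$. Adding up the errors proves (7).

At the initial state, (7) gives $W_N(M,\sigma)-J\le\tilde B+3H\eta\le\tilde B+\delta$, where $J$ is the value of the corrected policy. Since $J\le V_M^*$, it also gives $B(N)\le\tilde B+\delta$. ∎
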